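# The Value of a Mechanistic Prior Is an Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

How many interactions can a calibrated mechanistic model save? Certificates that count the information transmitted by calibration become vacuous once many components are calibrated. We answer the question for Gaussian bandits with arbitrary prior means, arbitrary correlations among the $K$ arms, and a Gaussian calibration of any dimension. Suppose that the calibration has signal-to-noise ratio at most $\lambda$ in every direction, and that some learner using it reaches mean regret $\varepsilon$ in $N$ rounds. Then Thompson sampling *without* it reaches mean regret $O((1+\lambda)\varepsilon\log(K/\varepsilon))$ in $N^{1+\lambda+o(1)}$ rounds, up to factors polynomial in $1/\varepsilon$ and quasi-polynomial in $\log K$. The exponent is optimal for every $\lambda$. More generally, we determine the largest saving allowed by each calibration spectrum. This yields a sharp pre-trial certificate: a model with relative bias $B$ can reduce $n$ rounds to $n^{B^2}$ at best. The main tool is a hypercontractive inequality for conditional covariance matrices.

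## 1 Introduction

A mechanistic simulator can be run on every candidate policy before a single experiment takes place. It may therefore supply far more information than the experiments ever will. Shufaro, Benor and Mannor (2026) ask for a criterion, computable before the trial, that says how many experiments such a model can save.

Their answer rests on the mechanistic information $R_{\rm mech}=I(\pi^*;\hat\pi)$ between the optimal and the recommended policy. They compare worst-case regret bounds to obtain a sample-complexity ratio $H(\pi^*)/(H(\pi^*)-R_{\rm mech})$, and they bound $R_{\rm mech}$ by the capacity $\frac{d_Z}{2}\log(1+\mathrm{SNR})$ of a $d_Z$-dimensional Gaussian calibration. Two difficulties remain. Once $d_Z$ is large compared with $\log K$, the capacity exceeds $H(\pi^*)$ and no model can be ruled out. Also, a ratio of worst-case bounds does not limit the saving on a given task. A model could point to a short list of policies, or to a first experiment that unlocks all later ones.

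We show that for Gaussian priors every such strategy obeys one law. Suppose that calibration leaves a fraction $s$ of the variance unexplained in every direction. Then the *logarithm* of the sample complexity shrinks by at most the factor $s$, whatever the task and the dimension.

### 1.1 Contributions

**A sharp law for every Gaussian prior.** Theorem 1 compares uninformed Thompson sampling with every learner that holds the calibrated model, on the same prior. Let $\lambda_1\ge\lambda_2\ge\dots$ be the signal-to-noise ratios of the calibration. To leading order, $N$ calibrated rounds are worth at most
$$\Phi(N)=\min_{j\ge0}\big(j+N^{1+\lambda_{j+1}}\big)$$
uninformed rounds. Theorem 2 shows that this value is attained for every spectrum.

**Critical bias.** Theorem 3 turns the law into a threshold that depends only on two covariance matrices. It requires neither the law of $\pi^*$ nor a bound on the dimension.

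**Matrix hypercontractivity.** Proposition 1 shows that a noisy observation cannot concentrate the spectrum of a finitely valued random vector by more than a fixed power.

**Finite-sample regime.** Theorem 4 rounds the exponent up to an integer and makes all overheads polynomial. Even with exponentially many policies, a model with constant relative bias cannot make an intractable problem tractable. Proposition 2 shows that this fails for saturating rewards.

**Paper organization.** Section 2 gives the setting and the hypercontractive inequality. Section 3 states the sharp results, and Section 4 the finite-sample ones. The proofs are in the appendices.

## 2 Setting

### 2.1 Gaussian policy bandit

There are $K\ge2$ policies, which we also call arms.

**Assumption 1 (Gaussian hybrid model).** The mean reward of arm $k$ is
$$f(k)=m_k+\langle a_k,X\rangle,\qquad X\sim\mathcal N(0,I_d),\qquad |a_k|\le1,$$
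where the $m_k\in\mathbb R$ and $a_k\in\mathbb R^d$ are known. Playing $k$ returns $f(k)$ plus independent $\mathcal N(0,1)$ noise. The calibration $Z$ is jointly Gaussian with $X$.

This covers every Gaussian prior with variances at most one. The means $m_k$ may come from an arbitrary nonlinear simulator. The vector $X$ collects the parameter deviations and the residual.

Let $\pi^*=\arg\max_kf(k)$, with ties broken by index. The *regret of a random arm* $A$ is $\mathbb E[f(\pi^*)-f(A)]$. The Bayesian regret $\mathrm{BR}(N)$ is the sum of the regrets of the first $N$ plays. Every learner knows the prior. A *calibrated* learner also sees $Z$, and an *uninformed* learner does not.

**Definition 1 (Sample complexity).** $N_{\rm mech}(\varepsilon)$ and $N_{\rm uninf}(\varepsilon)$ are the least $N\ge1$ for which some calibrated, respectively uninformed, learner has $\mathrm{BR}(N)/N\le\varepsilon$.

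We write TS for uninformed Thompson sampling. Throughout, $\varepsilon\in(0,1]$ and
$$L=\log(eK/\varepsilon).$$

### 2.2 Calibration spectrum and relative bias

Rotate $X$ so that $\mathrm{Cov}(X\mid Z)$ is diagonal, with entries $1/(1+\lambda_i)$ and $\infty\ge\lambda_1\ge\dots\ge\lambda_d\ge0$. Observing $Z$ is then equivalent to observing $\sqrt{\lambda_i}X_i+\nu_i$ for each $i$, with independent standard normal $\nu_i$. We call $(\lambda_i)$ the *calibration spectrum* and set $\lambda_i=0$ for $i>d$.

**Definition 2 (Relative bias).** The relative bias is the largest $B\in[0,1]$ such that
$$\mathrm{Var}\Big(\sum_kc_kf(k)\;\Big|\;Z\Big)\ge B^2\,\mathrm{Var}\Big(\sum_kc_kf(k)\Big)\quad\text{whenever }\sum_kc_k=0.$$

As in Shufaro et al. (2026), an offset common to all arms is ignored. Computing $B$ is a generalized eigenvalue problem.

**Running Example 1 (Infusion schedules).** A schedule assigns one of eight doses to each of $h$ intervals, so $K=8^h$. Its reward is a population prediction plus two independent centered Gaussian processes, with covariances $\frac34\mathsf k$ and $\frac14\mathsf k$. The kernel $\mathsf k$ is arbitrary, with diagonal at most one. The calibrated simulator reveals the first process at all $8^h$ schedules, and the second is the residual. Then $\lambda_i=3$ for all $i\le d$, and $B=1/2$.

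### 2.3 What calibration reveals

The difficulty of a Gaussian bandit turns out to depend on how many directions the optimal feature vector $a_{\pi^*}$ is spread over. The following inequality limits how far calibration can reduce that number.

**Proposition 1 (Matrix hypercontractivity).** Let $Y=\sqrt{1-s}\,U+\sqrt s\,W$, where $s\in(0,1]$ and $U,W$ are independent standard Gaussian vectors. Let $g(Y)$ take at most $K$ values, all in a Euclidean unit ball, and put
$$M=\mathbb E[gg^\top],\qquad M_U=\mathbb E[gg^\top\mid U].$$
For $\gamma\in(0,1]$, let $n=16\log(eK)/\gamma$ and $\alpha=\gamma/(16\log n)$. Then
$$\mathbb E\,\mathrm{tr}\,M_U^{1+\alpha}\le2\,\mathrm{tr}\,M^{1+\alpha s^{1+\gamma}}.\tag{1}$$

Informally, a spectrum spread over $D$ directions remains spread over about $D^{s}$ directions after $U$ is seen. When the values of $g$ are orthonormal, this follows from the inequality of Nelson (1973). In general $U$ can also rotate the eigenvectors, and some dependence on $K$ is unavoidable. For $g=Y/|Y|$ and fixed $\alpha$ and $s<1$, the right side of (1) vanishes as the dimension grows, while the left side does not. The proof is in Appendix B.

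## 3 Asymptotic Regime

### 3.1 Upper and lower bounds

**Theorem 1 (Thompson sampling upper bound).** There is a universal constant $C$ with the following property. Let $\gamma\in(0,1]$, $j\ge0$ and $\lambda_{j+1}\le\lambda<\infty$. Suppose that after $N\ge1$ rounds some calibrated learner can name an arm with regret at most $\varepsilon$. Put
$$p=(1+\lambda)^{1+\gamma},\qquad F=\big((1+\lambda)L\big)^{C\gamma^{-1}\log(L/\gamma)}.$$
Then
$$\frac{\mathrm{BR}_{\rm TS}(T)}{T}\le C(1+\lambda)L\,\varepsilon\qquad\text{for all }\ T\ge\varepsilon^{-4}\Big[\frac{Fj}{\varepsilon}+\Big(\frac{FN}{\varepsilon}\Big)^{p}\Big].\tag{2}$$

The hypothesis holds for $N=N_{\rm mech}(\varepsilon)$, because a learner may name one of its plays uniformly at random. Fix $\lambda$, and suppose that $\log N\gg\log(1/\varepsilon)+\log^2L$. Letting $\gamma\to0$ slowly, the required horizon becomes
$$T=N^{o(1)}\big(j+N^{1+\lambda}\big).$$
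A few precisely calibrated parameters thus cost the uninformed learner an additive amount, and the remaining parameters set the exponent. The theorem continues to hold if each round of the calibrated learner is a noiseless measurement of an arbitrary linear functional of $X$. The proof is in Appendix C.

**Theorem 2 (Matching lower bound).** Let $f(k)=X_k$ for $k\le K$, let $\lambda_K\ge\lambda$, and let $\varepsilon=(\log K)^{-3}$. As $K\to\infty$, uniformly in $\lambda$,
$$N_{\rm mech}(\varepsilon)\le K^{1/(1+\lambda)+o(1)},\qquad N_{\rm uninf}(1)\ge K^{1-o(1)}.$$

For fixed $\lambda$, the accuracy $C(1+\lambda)L\varepsilon$ in (2) tends to zero here. So the exponent $1+\lambda$ cannot be lowered, for TS or for any other uninformed learner.

The same example matches $\Phi$ for every spectrum. Given $N$, let $K$ be the largest integer with $K\le N^{1+\lambda_K}$. Then $\Phi(N)\le K+N^{1+\lambda_{K+1}}\le2K+1$. Place independent arms on the first $K$ coordinates, adding unmeasured coordinates if $K>d$. Theorem 2 gives $N_{\rm mech}\le NK^{o(1)}$ and $N_{\rm uninf}\ge\Phi(N)^{1-o(1)}$.

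**Remark 1 (The entropy ratio).** Take all $\lambda_i=\lambda$ in Theorem 2. Gaussian strong data processing (see Anantharam et al., 2013) gives $R_{\rm mech}\le\frac{\lambda}{1+\lambda}\log K$. The entropy ratio of Shufaro et al. (2026) is therefore at most $1+\lambda$. A learner that reads the whole calibration nevertheless saves a factor $K^{\lambda/(1+\lambda)-o(1)}$. The quantity $1+\lambda$ bounds the ratio of the logarithms of the sample sizes, not the ratio of the sample sizes.

### 3.2 Critical Bias

**Theorem 3 (Critical bias, rule-out form).** Fix $B\in(0,1]$. Consider any sequence of problems with relative bias at least $B$, and put $n=N_{\rm uninf}(CL\varepsilon/B^2)$, with $C$ as in Theorem 1. If $\log n\gg\log(1/\varepsilon)+\log^2L$, then
$$N_{\rm mech}(\varepsilon)\ge n^{B^2-o(1)}.$$

Suppose that the target is to reduce $n$ rounds to $n^\theta$. The critical bias is then
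$$B^{\rm crit}=\sqrt\theta.$$
Above this threshold, no learner meets the target on any Gaussian task. Below it, Theorem 2 gives a task and a model for which the target is met. The proofs of Theorems 2 and 3 are in Appendix C.

**Running Example 2 (Certificate for infusion schedules).** Suppose that mean regret $0.1$ requires $e^{ch}$ rounds without the simulator. Then mean regret $h^{-2}$ requires at least $e^{ch/4-o(h)}$ rounds with it. The capacity bound gives no restriction here once $\mathsf k$ has rank $3h$ or more.

## 4 Finite-sample regime

The factor $F$ in Theorem 1 is quasi-polynomial in $\log K$. A second argument, which does not use Proposition 1, removes it.

**Theorem 4 (Polynomial overhead).** Under the hypotheses of Theorem 1, let $\ell=\lceil1+\lambda\rceil$. Then
$$\frac{\mathrm{BR}_{\rm TS}(T)}{T}\le(390L)^{1+\lceil\log_2\ell\rceil}\,\varepsilon\qquad\text{for all }\ T\ge2j(L/\varepsilon)^4+\big(6N(L/\varepsilon)^4\big)^{\ell}.$$

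The proof splits $X$ into $\ell$ independent summands. It shows that the cost of learning two summands is at most the product of their separate costs, up to polynomial factors. It is given in Appendix D.

**Running Example 3 (Tractability).** If some learner with the simulator reaches every mean regret $\varepsilon$ in $\mathrm{poly}(h,1/\varepsilon)$ rounds, then so does TS without it.

The next proposition shows that the Gaussian form of the rewards matters.

**Proposition 2 (Saturating rewards).** Fix $\lambda_i=\lambda\in(0,\infty)$ for all $i\le K$, and put $s=1/(1+\lambda)$. Let $f(k)=\mathbf 1\{X_k\ge\frac12\sqrt{2(1-s)\log K}\}$. For large $K$,
$$N_{\rm mech}\big((\log K)^{-3}\big)=1,\qquad N_{\rm uninf}(1/2)\ge\tfrac13K^{(1-s)/4}.$$

When many policies attain the maximum reward, even a noisy model can find one of them at no cost. The proof is in Appendix D.

## 5 Related Work

**Regret and information.** Russo and Van Roy (2016) bound the regret of Thompson sampling by the entropy of the optimal arm. Shufaro et al. (2025) study the trade-off between information and regret. Shufaro et al. (2026) apply it to mechanistic priors and introduce the calibration channel and the notion of a critical bias. Their bounds compare worst cases, whereas ours compare two learners on the same prior. Our Lemma 3 is a variance analogue of the information-ratio argument. Sampling toward a target other than the optimum is due to Russo and Van Roy (2022).

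**Gaussian priors and simulators.** Modeling reality as a simulator plus a Gaussian discrepancy goes back to Kennedy and O'Hagan (2001). Srinivas et al. (2010) bound regret by the maximal information gain. Wüthrich et al. (2021) treat domains that are large compared with the budget, and Zhu et al. (2026) give prior-dependent bounds for linear-Gaussian bandits. Sellke and Valiant (2026) show that Thompson sampling makes at most twice as many mistakes as any policy in the standard Bayesian bandit. In that comparison both policies hold the same information.

**Noise sensitivity.** Proposition 1 follows the martingale approach to hypercontractivity (Neveu, 1976), with a matrix form of the reverse logarithmic Sobolev inequality (Bakry and Ledoux, 2006). Ben-Aroya et al. (2008) prove a matrix-valued hypercontractive inequality in which the Schatten exponent is the same on both sides. The change of that exponent in (1) is what we need here. Resampling the queried directions is an idea from decision-tree inequalities (O'Donnell et al., 2005). Relating the stability of a Gaussian maximizer to the existence of distant near-maximizers is a theme of Chatterjee (2014). Eldan et al. (2023) prove that Boolean functions with small influences remain hard after most coordinates are revealed, which is similar in spirit to our conclusion.

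## 6 Discussion

For Gaussian bandits, the most that a calibrated model can save is determined by its spectrum. A model that leaves a fraction $s$ of the variance unexplained in every direction can reduce the sample complexity to its $s$-th power, and no further. The uninformed learner that witnesses this limit is ordinary Thompson sampling.

**Limitations.** The certificate gives the largest possible saving, and a particular task may realize less. Because of the powers of $L/\varepsilon$, the bounds concern large search problems and say little about courses of a dozen cycles. Proposition 2 shows that they do not extend to all nonlinear rewards.

The two learners are compared at accuracies that differ by a factor $O((1+\lambda)L)$. A factor of order $1+\lambda$ is necessary (Remark 2). We do not know whether the factor $L$ is necessary for the best uninformed learner.

## A Notation and conventions

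We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Set
$$\Lambda=2\sqrt L,\qquad\eta=\varepsilon/L,$$
so that $\Lambda\eta\le2\varepsilon$. The expected maximum of $K$ centered Gaussians of variance at most one is at most $\sqrt{2\log K}\le\Lambda$.

A *linear learner* adaptively chooses finitely many linear functionals of an unknown Gaussian vector, observes them without noise, and outputs an arm. One such *measurement* suffices to simulate one play.

**Lemma 1 (Selection).** Let $G$ be a standard Gaussian vector, and let $v_1,\dots,v_K$ be fixed vectors of norm at most 2. For any random index $J$,
$$\mathbb E\langle v_J,G\rangle\le\Lambda\,\mathbb E|v_J|+\eta.$$

*Proof.* We have $\langle v_J,G\rangle\le\Lambda|v_J|+\sum_k(\langle v_k,G\rangle-\Lambda|v_k|)_+$. The sum has expectation at most $2Ke^{-\Lambda^2/2}=2Ke^{-2L}\le\varepsilon e^{-L}\le\eta$. ∎

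## B Proof of Proposition 1

Let $(Y_t)_{t\le1}$ be a Brownian motion with $Y_1=Y$ and $Y_{1-s}=\sqrt{1-s}\,U$. Let $g_k$ range over the values that $g$ takes with positive probability, and restrict all matrices to their span. For $t<1$, put
$$\pi_k=\Pr(g=g_k\mid Y_t)>0,\qquad M_t=\sum_k\pi_kg_kg_k^\top.$$
Then $M_t$ is a smooth positive definite function of $(t,Y_t)$, with trace at most one. Differentiating the Gaussian density gives
$$dM_t=\sum_i\Gamma_i\,dY_t^i,\qquad\Gamma_i=\sum_k\pi_kv_{ki}\,g_kg_k^\top,\qquad v_k=\frac{\mathbb E[Y_1-Y_t\mid Y_t,\,g=g_k]}{1-t}.$$
For a standard Gaussian $G$ and an event $E$, Jensen's inequality gives $e^{\langle u,\mathbb E[G\mid E]\rangle}\le e^{|u|^2/2}/\Pr(E)$. Taking $u=\mathbb E[G\mid E]$ yields
$$|v_k|^2\le\frac{2\log(1/\pi_k)}{1-t}.\tag{3}$$

**Step 1: a reverse logarithmic Sobolev inequality.** For a positive definite $Q$ with eigenvalues $x_j$ and a symmetric $\Gamma$, define, in an eigenbasis of $Q$,
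$$\mathcal I(Q,\Gamma)=\sum_{j,l}\frac{\log x_j-\log x_l}{x_j-x_l}\,\Gamma_{jl}^2=\int_0^\infty\mathrm{tr}\big[\Gamma(Q+z)^{-1}\Gamma(Q+z)^{-1}\big]dz.$$
Divided differences at equal arguments are derivatives. Lieb (1973, Theorem 3) proves that $\mathcal I$ is jointly convex.

Fix $t$, condition on $Y_t$, and fix a positive definite $S\preceq I$. For $u\in[t,1)$, the pair $(Q_u,\Gamma_{i,u}')=(SM_uS,\,S\Gamma_{i,u}S)$ is a martingale in $u$. Hence $\mathcal I(Q_u,\Gamma'_{i,u})$ is a submartingale. By Itô's formula, the drift of $\mathrm{tr}\,Q_u\log Q_u$ is $\frac12\sum_i\mathcal I(Q_u,\Gamma'_{i,u})$. The terminal matrix $Q_1=(Sg)(Sg)^\top$ has norm at most one, so $\mathrm{tr}\,Q_1\log Q_1\le0$. Integrating over $u$ gives
$$\sum_i\mathcal I(SM_tS,\,S\Gamma_iS)\le-\frac{2}{1-t}\,\mathrm{tr}\,Q_t\log Q_t.\tag{4}$$

**Step 2: a moving exponent.** For $0\le t\le1-s$, let
$$\beta=\beta(t)=\alpha\Big(\frac{s}{1-t}\Big)^{1+\gamma},\qquad\text{so that}\qquad\beta'=\frac{(1+\gamma)\beta}{1-t}.$$
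From now on, $x_j$ are the eigenvalues of $M_t$, and coordinates refer to its eigenbasis. Put
$$V=\sum_jx_j^{1+\beta},\qquad H=\sum_jx_j^{1+\beta}\log\frac1{x_j}\ge0,\qquad G_{jl}=\sum_i(\Gamma_i)_{jl}^2.$$
By Itô's formula, the drift of $V$ is
$$\frac{1+\beta}{2}\sum_{j,l}\frac{x_j^\beta-x_l^\beta}{x_j-x_l}\,G_{jl}-\beta'H.\tag{5}$$
For $x\ge y>0$ we will use
$$\frac{x^\beta-y^\beta}{x-y}\le\beta x^\beta\,\frac{\log(x/y)}{x-y}.\tag{6}$$
Call a pair of eigenvalues *near* if the larger is at most $n^2$ times the smaller, and *far* otherwise.

**Step 3: near pairs.** Apply (4) with $S=M_t^{\beta/2}$, frozen at time $t$. This gives
$$\sum_{j,l}c(x_j,x_l)G_{jl}\le\frac{2(1+\beta)}{1-t}H,\qquad c(x,y)=\frac{(xy)^\beta(1+\beta)\log(x/y)}{x^{1+\beta}-y^{1+\beta}}.$$
For $x\ge y$, we have $x^{1+\beta}-y^{1+\beta}\le(1+\beta)x^\beta(x-y)$. Hence $c(x,y)\ge y^\beta\log(x/y)/(x-y)$, and the right side of (6) is at most $\beta(x/y)^\beta c(x,y)$. The near pairs therefore contribute to (5) at most
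$$\frac{\beta(1+\beta)^2n^{2\beta}}{1-t}\,H.$$

**Step 4: far pairs.** The logarithmic mean is at least the geometric mean. So for $x>n^2y$, the right side of (6) is at most $\beta x^\beta/(ny)$.

The functions $k\mapsto g_{kl}/\sqrt{x_l}$ are orthonormal in $L^2(\pi)$. Bessel's inequality gives
$$\sum_l\frac{G_{jl}}{x_l}\le\sum_k\pi_k|v_k|^2g_{kj}^2.$$
Put $w_k=\sum_jx_j^\beta g_{kj}^2\le1$, so that $\sum_k\pi_kw_k=V$. Counting both orders and using (3), the far pairs contribute at most
$$\frac{2\beta(1+\beta)}{n(1-t)}\sum_k\pi_kw_k\log\frac1{\pi_k}.$$
Since $w_k\le1$, and since $x_j^{1+\beta}\le V$ for every $j$,
$$\sum_k\pi_kw_k\log\frac1{\pi_k}\le\sum_k\pi_kw_k\log\frac1{\pi_kw_k}\le V\log\frac KV\le V\log K+(1+\beta)H.$$

**Step 5: conclusion.** The drift (5) is at most
$$\frac{\beta}{1-t}\Big\{\Big[(1+\beta)^2\Big(n^{2\beta}+\frac2n\Big)-(1+\gamma)\Big]H+\frac{2(1+\beta)\log K}{n}\,V\Big\}.$$
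Our choice of $n$ and $\alpha$ gives
$$(1+\beta)^2(n^{2\beta}+2/n)\le e^{4\alpha\log n+2/n}\le e^{3\gamma/8}\le1+\gamma,$$
and $2(1+\beta)\log K\le n$. So the drift is at most $\beta'V$, and $e^{-\beta(t)}V$ is a bounded supermartingale. Comparing times $1-s$ and $0$, and using $e^\alpha\le2$, proves (1). ∎

## C Proofs for Section 3

### C.1 Decoupling

Consider rewards $f_Y(k)=m_k+\langle b_k,Y\rangle$ with $|b_k|\le1$, where $Y=\sqrt{1-s}\,U+\sqrt s\,W$ as in Proposition 1. A linear learner sees $U$, makes measurements of $Y$, and outputs an arm $A$ with regret $r$. Let $P$ be the orthogonal projector onto the span of its measurement directions, and let $\bar P=\mathbb E[P\mid U]$.

A *target* is an arm $J=J(Y,\omega)$, where $\omega$ is an independent random seed. Let $r_0$ be its regret, and put $g=b_J-\mathbb Eb_J$.

**Lemma 2 (Decoupling).** There is a number $D\ge0$ such that
$$\frac{\sqrt s\,D}{16\Lambda}\le r+r_0+\sqrt s\,\Lambda\,\mathbb E|\bar Pg|+2\eta,\tag{7}$$
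$$\sqrt s\;\mathbb E\langle b_J,Y\rangle\le\Lambda D+\eta,\tag{8}$$
$$s\,\mathbb E|g|\le2D.\tag{9}$$

The proof constructs a second good arm that is conditionally independent of $A$. It then shows that two good arms must be close.

*Proof.* Let $\mathcal T$ be the information of the learner, including $U$ and its seed. Given $\mathcal T$, the vector $W$ has law $\mathcal N(PW,I-P)$. Take a fresh standard Gaussian $W'$, and define
$$\tilde W=(I-P)W+PW',\qquad\tilde Y=\sqrt{1-s}\,U+\sqrt s\,\tilde W,\qquad\tilde J=J(\tilde Y,\omega).$$
Then $\tilde W$ is standard Gaussian and independent of $\mathcal T$. Thus $(U,\tilde W,\tilde J)$ has the law of $(U,W,J)$. Given $U$, the pair $(\tilde W,\tilde J)$ is independent of $(A,P,PW)$. Set
$$D=\mathbb E|b_A-b_{\tilde J}|.$$

*The regret of $\tilde J$ under $Y$.* We have $Y-\tilde Y=\sqrt s\,(PW-P\tilde W)$. Since $\mathbb E[PW\mid U]=0$, conditional independence gives $\mathbb E\langle b_{\tilde J},PW\rangle=0$. The regret $\tilde r$ of $\tilde J$ under $Y$ therefore satisfies
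$$\tilde r=r_0+\sqrt s\,\mathbb E\big\langle\bar P(b_{\tilde J}-\mathbb Eb_J),\tilde W\big\rangle\le r_0+\sqrt s\,\Lambda\,\mathbb E|\bar Pg|+\eta.\tag{10}$$
The inequality is Lemma 1, applied conditionally on $U$.

*Correlations with the noise.* Subtracting $\mathbb E[b_{\tilde J}\mid U]$ from $b_A$ does not change $\mathbb E\langle b_A,W\rangle$. By Jensen's inequality, $\mathbb E|b_A-\mathbb E[b_{\tilde J}\mid U]|\le D$. Lemma 1, and the same argument with the roles exchanged, give
$$\max\big\{\mathbb E\langle b_A,W\rangle,\ \mathbb E\langle b_{\tilde J},W\rangle,\ \mathbb E\langle b_{\tilde J},\tilde W\rangle\big\}\le\Lambda D+\eta.\tag{11}$$
Since $\mathbb E[W\mid Y,\omega]=\sqrt s\,Y$, the last expectation equals $\sqrt s\,\mathbb E\langle b_J,Y\rangle$. This proves (8).

*Two good arms are close.* Let $\theta=1/(4\Lambda)$. Take a fresh standard Gaussian $G$, and let $f'$ be the reward vector at
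$$\sqrt{1-s}\,U+\sqrt s\,\big(\sqrt{1-\theta^2}\,W+\theta G\big).$$
It has the same law as $f_Y$, so
$$2\,\mathbb E\max_kf_Y(k)\ge\mathbb Ef'(A)+\mathbb Ef'(\tilde J)+\mathbb E|f'(A)-f'(\tilde J)|.$$
Averaging over $G$ first shows that the last term is at least $\sqrt{2/\pi}\,\sqrt s\,\theta D\ge\frac34\sqrt s\,\theta D$. By (11),
$$\mathbb Ef'(A)\ge\mathbb Ef_Y(A)-\sqrt s\,\theta^2(\Lambda D+\eta),$$
and likewise for $\tilde J$. Hence
$$r+\tilde r\ge\sqrt s\Big(\tfrac34\theta D-2\theta^2(\Lambda D+\eta)\Big)\ge\frac{\sqrt s\,D}{16\Lambda}-\eta.$$
Together with (10), this proves (7).

*Removing the conditioning.* Let $J'$ be a copy of $J$ that is conditionally independent of it given $U$. Let $J''$ be a fully independent copy. The maximal correlation of $U$ and $Y$ is $\sqrt{1-s}$. Thus every $\phi:[K]\to\{0,1\}$ satisfies
$$\mathbb E|\phi(J)-\phi(J')|=2\,\mathbb E\,\mathrm{Var}(\phi(J)\mid U)\ge2s\,\mathrm{Var}\,\phi(J)=s\,\mathbb E|\phi(J)-\phi(J'')|.$$
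The Euclidean distance between two points is a constant times the measure of the half-spaces that separate them. Integrating over half-spaces gives
$$\mathbb E|b_J-b_{J'}|\ge s\,\mathbb E|b_J-b_{J''}|\ge s\,\mathbb E|g|.$$
Finally, take two copies of $\tilde J$ that are independent of each other and of $A$, given $U$. The triangle inequality through $b_A$ gives $\mathbb E|b_J-b_{J'}|\le2D$. This proves (9). ∎

### C.2 Thompson sampling spreads the target

Fix a target $J=J(X,\omega)$. In each round, *Thompson sampling toward $J$* draws $\tilde X$ from the posterior, draws a fresh seed $\tilde\omega$, and plays $J(\tilde X,\tilde\omega)$. For $J=\pi^*$ this is TS.

After $t$ rounds the posterior is $\mathcal N(\hat x_t,\Sigma_t)$, with $0\prec\Sigma_t\preceq I$. Write
$$X=\hat x_t+\Sigma_t^{1/2}Y,\qquad b_k=\Sigma_t^{1/2}a_k.$$
Given the history, $Y$ is standard Gaussian, and the rewards have the form considered in Appendix C.1. Let $\mathbb E_t$ denote expectation given the history, and put
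$$R_t=\mathbb E_t\langle b_J,Y\rangle,\qquad\tau_t=\big\|\mathbb E_t[b_Jb_J^\top]\big\|_F^2.$$
Given the history, the next play is independent of $X$ and has the law of $J$. Its conditional regret is therefore that of $J$ plus $R_t$.

**Lemma 3 (Variance potential).** $\sum_{t\ge0}\mathbb E\tau_t\le2$.

*Proof.* Let $\Psi_t=\mathbb E[a_J^\top\Sigma_ta_J]\in[0,1]$, and let $J'$ be the next play. The rank-one update of the covariance gives
$$\Psi_t-\Psi_{t+1}=\mathbb E\,\frac{\langle b_J,b_{J'}\rangle^2}{1+|b_{J'}|^2}\ge\frac12\,\mathbb E\tau_t,$$
because $J$ and $J'$ are i.i.d. given the history. Summing over $t$ proves the claim. ∎

### C.3 Proof of Theorem 1

Let $s=1/(1+\lambda)$, $J=\pi^*$, and let $\alpha$ be as in Proposition 1. Define
$$\kappa=\frac{s}{64\Lambda^2},\qquad x=\frac{\kappa^2\eta}{4N},\qquad\tau^\circ=\min\Big\{\frac{\kappa^4\eta^4}{4j},\ \eta^3\big[x\,(\kappa^2/8)^{1/\alpha}\big]^p\Big\}.$$
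The first entry is omitted when $j=0$. Fix a time $t$ and condition on the history of TS. In Steps 1–3, all expectations are conditional on it.

**Step 1: the calibrated learner is a linear learner.** Write $Y=\sqrt{1-s}\,U+\sqrt s\,W$. Observing $U$ is equivalent to observing $\sqrt\lambda\,Y+\nu'$, with $\nu'$ standard Gaussian and independent of $Y$. With a fresh standard Gaussian $\nu''$, form
$$\sqrt\lambda\,\hat x_t+\Sigma_t^{1/2}(\sqrt\lambda\,Y+\nu')+(I-\Sigma_t)^{1/2}\nu''=\sqrt\lambda\,X+\nu.$$
Here $\nu$ is standard Gaussian and independent of $X$. Adding further noise produces the calibration of the coordinates $i>j$. The first $j$ coordinates of $X$ can be measured directly.

A linear learner that sees $U$ can thus simulate the calibrated learner, using $j$ fixed measurements and $N$ adaptive ones. Its projector satisfies
$$\bar P=P_0+Q(U),$$
where $P_0$ is a fixed projector of rank at most $j$, $0\preceq Q\preceq I$ and $\mathrm{tr}\,Q\le N$. Let $r_t$ be its conditional regret. Given $X$ and the history, the simulated calibration and rewards have their original law. The average of $r_t$ over histories is therefore at most $\varepsilon$.

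**Step 2: the measurements miss the optimal arm.** We claim that if $\tau_t\le\tau^\circ$, then
$$\mathbb E|\bar Pg|\le\kappa\,\mathbb E|g|+3\eta.\tag{12}$$
Put
$$\tilde g=\frac{g}{\sqrt{2\max(|g|,\eta)}},\qquad M=\mathbb E[\tilde g\tilde g^\top],\qquad M_U=\mathbb E[\tilde g\tilde g^\top\mid U],\qquad w=\mathrm{tr}\,M.$$
The vector $\tilde g$ takes at most $K$ values in the unit ball. Also $w\le\frac12\mathbb E|g|$ and $\|M\|_F\le\sqrt{\tau_t}/\eta$. When $|g|\ge\eta$, we have $g=2|\tilde g|\tilde g$. By Cauchy–Schwarz,
$$\mathbb E|\bar Pg|\le\eta+2\sqrt{w\;\mathbb E\,\mathrm{tr}\,\bar PM_U}.$$
If $w\le\eta$, the right side is at most $3\eta$. If $w>\eta$, it suffices to show that $\mathbb E\,\mathrm{tr}\,\bar PM_U\le\kappa^2w$.

For the fixed directions,
$$\mathbb E\,\mathrm{tr}\,P_0M_U=\mathrm{tr}\,P_0M\le\sqrt{j\tau_t}/\eta\le\kappa^2w/2.$$
For the adaptive directions, use $M_U\preceq xI+x^{-\alpha}M_U^{1+\alpha}$ and Proposition 1. Since $s^{1+\gamma}=1/p$,
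$$\mathbb E\,\mathrm{tr}\,QM_U\le Nx+2x^{-\alpha}\,\mathrm{tr}\,M^{1+\alpha/p}.$$
Jensen's inequality gives
$$\mathrm{tr}\,M^{1+\alpha/p}\le w\,(\|M\|_F^2/w)^{\alpha/p}\le w\,(\tau_t/\eta^3)^{\alpha/p}\le w\,x^\alpha\kappa^2/8.$$
As $Nx\le\kappa^2w/4$, we get $\mathbb E\,\mathrm{tr}\,QM_U\le\kappa^2w/2$. This proves (12).

**Step 3: the regret of one round.** Suppose that $\tau_t\le\tau^\circ$, and apply Lemma 2 with $r_0=0$. By (9) and (12),
$$\sqrt s\,\Lambda\,\mathbb E|\bar Pg|\le\frac{\sqrt s\,D}{32\Lambda}+3\Lambda\eta.$$
Substituting in (7) gives $\sqrt s\,D\le32\Lambda(r_t+8\varepsilon)$. Then (8) gives
$$R_t\le\frac{128L(r_t+8\varepsilon)+\varepsilon}{s}.$$

**Step 4: summing over rounds.** By Lemma 3, the expected number of rounds with $\tau_t>\tau^\circ$ is at most $2/\tau^\circ$. In each such round, $R_t\le\Lambda$. Hence
$$\frac{\mathrm{BR}_{\rm TS}(T)}{T}\le\frac{1153\,L\varepsilon}{s}+\frac{2\Lambda}{T\tau^\circ}.$$
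We have $\kappa=s/(256L)$, $\eta=\varepsilon/L$ and $1/\alpha=O(\gamma^{-1}\log(L/\gamma))$. For a large enough universal $C$, the condition on $T$ in (2) therefore implies $T\ge2\Lambda/(\varepsilon\tau^\circ)$. The last term is then at most $\varepsilon$. ∎

### C.4 Proof of Theorem 2

Let $s=1/(1+\lambda)$, $u=\sqrt{2\log K}$ and $w=\sqrt u$. Recall that $\mathbb E\max_kX_k=u-o(1)$. By Gaussian concentration, $\Pr(\max_kX_k<u-w)\le e^{-u/3}$ for large $K$.

*Uninformed learners.* In $N$ rounds a learner plays at most $N$ arms. Listed in order of first play, their means are i.i.d. standard normal. Each play thus has expected reward at most $\sqrt{2\log N}$. Mean regret at most one forces $\sqrt{2\log N}\ge u-2$, so $N\ge Ke^{-2u}=K^{1-o(1)}$.

*A calibrated learner.* By adding noise to the calibration, the learner obtains $U_k=\sqrt{1-s}\,X_k+\sqrt s\,\nu_k$, with independent standard normal $\nu_k$. It shortlists the arms with
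$$U_k\ge\sqrt{1-s}\,u-2w.$$
The list contains $\pi^*$ unless $X_{\pi^*}<u-w$ or $\nu_{\pi^*}<-w$. These events have total probability at most $2e^{-u/3}$. The expected length of the list is at most
$$K\exp\Big(-\tfrac12\big(\sqrt{1-s}\,u-2w\big)_+^2\Big)\le K^se^{2uw}.$$
So the length exceeds $m=K^se^{3uw}$ with probability at most $e^{-uw}$.

If the length lies in $[1,m]$, the learner plays each listed arm $\lceil u^{16}\rceil$ times and commits to the best empirical mean. Otherwise it commits to arm 1. Estimation errors add $O(u^{-7})$ to the regret of the committed arm. By Cauchy–Schwarz, the failure events add $O(ue^{-u/6})$. Since $\varepsilon=8u^{-6}$, the total is at most $\varepsilon/2$ for large $K$.

Exploration costs at most $2um\lceil u^{16}\rceil$ in expectation. The mean regret is therefore at most $\varepsilon$ after $\lceil4um\lceil u^{16}\rceil/\varepsilon\rceil=K^{s+o(1)}$ rounds. ∎

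**Remark 2.** Rescale the rewards to $f(k)=X_k/u$. Playing $\arg\max_kU_k$ has regret at most $1-\sqrt{1-s}\le s$, so $N_{\rm mech}(s)=1$. The argument above gives $N_{\rm uninf}(1/2)\ge K^{1/4-o(1)}$. Any version of Theorem 1 must therefore lose a factor greater than $(1+\lambda)/2$ in accuracy.

### C.5 Proof of Theorem 3

The sample complexities depend only on the joint law of $(f,Z)$. We may therefore take $d$ to be the rank of $\mathrm{Cov}(f)$, so that the $a_k$ span $\mathbb R^d$. The vectors $\sum_kc_ka_k$ with $\sum_kc_k=0$ then form a subspace of codimension at most one. On this subspace, $\mathrm{Cov}(X\mid Z)$ is at least $B^2I$ as a quadratic form. By the Courant–Fischer theorem, $1+\lambda_2\le B^{-2}$.

Apply Theorem 1 with $j=1$, $1+\lambda=B^{-2}$, $N=N_{\rm mech}(\varepsilon)$ and a fixed $\gamma$. It gives
$$n\le1+2\varepsilon^{-4}(FN/\varepsilon)^p.$$
By hypothesis, both $F$ and $1/\varepsilon$ are $n^{o(1)}$. Hence $N\ge n^{1/p-o(1)}$, where $1/p=B^{2(1+\gamma)}$. Now let $\gamma\to0$. ∎

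## D Proofs for Section 4

### D.1 Proof of Theorem 4

**Lemma 4 (Sampling toward a target).** In a Gaussian bandit without calibration, let a target $J$ have regret $r_0$. Let some linear learner have regret $r$ using at most $q\ge1$ measurements. If $T\ge2q(L/\varepsilon)^4$, then Thompson sampling toward $J$ has mean regret at most $65L(r+r_0+4\varepsilon)$ over $T$ rounds.

*Proof.* Apply Lemma 2 with $s=1$, conditionally on the history at time $t$. Since $0\preceq\bar P\preceq I$ and $\mathrm{tr}\,\bar P\le q$, we have
$$\mathbb E_t|\bar Pg|\le\big(\mathrm{tr}\,\bar P^2\,\mathbb E_t[gg^\top]\big)^{1/2}\le(q\tau_t)^{1/4}.$$
Average over histories and over $0\le t<T$. By Lemma 3 and Jensen's inequality, the right side averages to at most $(2q/T)^{1/4}\le\eta$. The conditional regrets of the learner and the target average to $r$ and $r_0$. By (7) and (8), the mean regret is at most
$$r_0+16\Lambda^2(r+r_0+\Lambda\eta+2\eta)+\eta\le65L(r+r_0+4\varepsilon).\qquad∎$$

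Write the last $d-j$ coordinates of $X$ as a sum of $\ell$ independent Gaussian vectors, each with covariance $I/\ell$. A *level-$m$ learner* is a linear learner that is given the first $j$ coordinates and the sum of $\ell-m$ of these vectors. We construct level-$m$ learners with at most $q_m$ measurements and regret at most $\varepsilon_m$, where $\varepsilon_m\ge\varepsilon$.

*Level one.* The given sum has signal-to-noise ratio $\ell-1\ge\lambda$, so the learner can simulate $Z$. We may take $q_1=N$ and $\varepsilon_1=\varepsilon$.

*Combining levels $m$ and $m'$.* Let $m+m'\le\ell$. Write $X=X^0+S$, where $X^0$ is given and $S$ has variance $(m+m')/\ell$ in each of the last $d-j$ coordinates. The learner draws an independent centered Gaussian $\Xi$ with variance $mm'/(\ell(m+m'))$ in those coordinates, and defines
$$X^1=\frac{m}{m+m'}\,S+\Xi,\qquad X^2=S-X^1.$$
Then $X^0,X^1,X^2$ are independent, and the last two have variances $m/\ell$ and $m'/\ell$. One measurement of $X$ yields a measurement of $X^1$ or of $X^2$.

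Condition on $(X^0,X^2)$, and regard the problem as a Gaussian bandit with unknown $X^1$.

- Let the target $J$ be the output of the level-$m'$ learner, when it is given $X^0+X^1$ and measures $X^2$.
- Let the comparison learner in Lemma 4 be the level-$m$ learner, when it is given $X^0+X^2$ and measures $X^1$. It is used only in the analysis.

Thompson sampling toward $J$ can be run without knowing $X^2$. The posterior of $X^1$ depends only on the arms played and on the observations $\langle a_k,X^1\rangle+\xi$, which the learner simulates. For a posterior sample $\tilde X^1$, the next arm is found by running the level-$m'$ learner with $X^0+\tilde X^1$ as its input. Each round thus costs at most $q_{m'}+1$ measurements.

Run $\lceil2q_m(L/\varepsilon)^4\rceil$ rounds and output a uniformly random play. The bound of Lemma 4 is affine in $(r,r_0)$, so it can be averaged over $(X^0,X^2)$. We may therefore take
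$$q_{m+m'}=6(L/\varepsilon)^4q_mq_{m'},\qquad\varepsilon_{m+m'}=390L\max(\varepsilon_m,\varepsilon_{m'}).$$

*Conclusion.* Splitting each level as evenly as possible gives
$$q_\ell\le\big(6(L/\varepsilon)^4\big)^{\ell-1}N^\ell,\qquad\varepsilon_\ell\le(390L)^{\lceil\log_2\ell\rceil}\varepsilon.$$
By first measuring $X_1,\dots,X_j$, we obtain an uninformed linear learner with $j+q_\ell$ measurements and regret at most $\varepsilon_\ell$. A final application of Lemma 4, with $J=\pi^*$, proves the theorem. ∎

### D.2 Proof of Proposition 2

Use the notation of Appendix C.4, and write $X_k=\sqrt{1-s}\,U_k+\sqrt s\,W_k$ with $W$ independent of $U$. The calibrated learner plays $A=\arg\max_kU_k$. With probability at least $1-2e^{-u/3}$, we have $X_A\ge\sqrt{1-s}\,u-2w$. For large $K$ this exceeds the threshold $\frac12\sqrt{1-s}\,u$. The regret is thus at most $2e^{-u/3}\le(\log K)^{-3}$.

Each arm has reward one independently, with probability at most $K^{-(1-s)/4}$. Each of the first $N$ plays of an uninformed learner therefore has expected reward at most $NK^{-(1-s)/4}$. Since $\mathbb Ef(\pi^*)\to1$, mean regret at most $1/2$ requires $N\ge\frac13K^{(1-s)/4}$ for large $K$. ∎
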